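# On the Limits of Self-Attention Matrices Beyond Sparse Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-attention head builds an $L\times L$ stochastic matrix from queries and keys of dimension $d\ll L$. For sparse targets, $d=O(\log L)$ is known to suffice. Dense targets are much less understood, because existing lower bounds for explicit matrices break down when (1) a constant fraction of the entries may be wrong and (2) the logits have unrestricted magnitude and precision. We ask: **Is there a simple pattern that no small head approximates even on average? How much do additional heads help?**

We answer both questions for a pattern given by a sum of two parities. One head needs $\boldsymbol{d=2^{\Omega(\sqrt{\log L})}}$ to beat uniform attention by a constant in total variation. It needs the same size merely to put 80% of the keys in the right order. For $h$ heads the bound becomes $2^{\tilde\Omega(\sqrt{\log L}/h)}$. These exponents are optimal up to powers of $\log\log L$, so one head can be exponentially less efficient than a mixture of heads.

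The results follow from a nearly sharp bound on the correlation between the Walsh–Hadamard matrix and any entrywise quotient of two real low-rank matrices. Its proof builds on a recent argument of Wunderlich, uses the same geometric theorem of OpenAI, and removes the restriction to bounded integer entries.

## 1 Introduction

Transformers [1] move information between tokens through self-attention matrices. However deep the preceding network is, each such matrix is the row-wise softmax of a matrix of rank at most $d$. The same constraint appears in the output layer of a language model [2] and in retrieval by inner products [3]. It is therefore important to know which patterns a small $d$ can express.

Likhosherstov, Choromanski and Weller [4] showed that $d=O(\log L)$ suffices for matrices with boundedly many nonzero entries, of comparable size, in each row and column. They left general stochastic matrices aside. Counting arguments show that most matrices need a large $d$ [5], but say nothing about patterns with short descriptions, such as those produced by another small model.

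A convincing lower bound for a structured pattern should allow two things.

1. **Errors on average.** A useful head may be wrong on a constant fraction of the query–key pairs.
2. **Arbitrary logits.** Large and precise logits can reduce the required dimension [6].

Forster's bound [7] allows the second but not the first. Wunderlich's theorem [8] allows the first, but becomes trivial once the logits have about $\sqrt{\log L}$ bits. In particular, it does not cover logarithmic precision. Rigidity theorems [9] concern exact equality of entries, which approximation after a softmax does not imply. This leaves two questions: **Is there a simple pattern that no small head approximates even on average? How much do additional heads help?**

We give an explicit pattern whose required hidden size is $2^{\tilde\Theta(\sqrt{\log L})}$ under both relaxations, and we determine how this size falls as heads are added. The one-head bound survives when the softmax is replaced by any monotone function. To our knowledge, these are the first explicit bounds in this setting that exceed every power of $\log L$.

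Section 2 fixes the model. Section 3 states the main result and derives it from a correlation inequality, which is proved in Appendix A. Section 4 gives consequences, and the remaining sections discuss earlier work and limitations.

## 2 Prerequisites: self-attention module

For an input $X\in\mathbb R^{L\times d_{hid}}$ and weights $W_{\mathcal Q},W_{\mathcal K}\in\mathbb R^{d_{hid}\times d}$, the logits and the *self-attention matrix* are

$$
B=XW_{\mathcal Q}W_{\mathcal K}^\top X^\top,\qquad M_{ij}=\frac{\exp(B_{ij})}{\sum_{j'}\exp(B_{ij'})}.
$$

The matrix $B$ has rank at most $d$. Conversely, every $B=X^{(1)}X^{(2)\top}$ of rank at most $d$ is obtained from $X=[X^{(1)}\ X^{(2)}]$, with fixed weights selecting the two halves. As in [4], the input may depend on the target.

An *$(h,d)$-mixture* is a matrix $M_{ij}=\sum_{a=1}^h\pi_{a,i}M^{(a)}_{ij}$. Here each $M^{(a)}$ is a self-attention matrix of hidden size $d$, and the weights satisfy $\pi_{a,i}>0$ and $\sum_a\pi_{a,i}=1$. This includes the average of $h$ heads and the mixture of softmaxes of [2].

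We compare $M$ with a right stochastic target $A$ in two ways. The mean total variation distance between rows is

$$
\mathrm{TV}(A,M)=1-\frac1L\sum_{i,j}\min(A_{ij},M_{ij}).
$$

The *order error* $\mathrm{ORD}(A,M)$ is the smallest fraction of the $L^2$ entries that must be discarded so that any two remaining entries of a row satisfy

$$
A_{ij}<A_{ij'}\ \Longrightarrow\ M_{ij}<M_{ij'}.
$$

From now on, products, quotients and functions of matrices are taken entrywise unless stated otherwise. The symbols $\mathbb E$ and $\Pr$ refer to a uniformly random entry, and $\log$ has base two. We often use that the rank of an entrywise product is at most the product of the ranks.

## 3 Approximating a dense matrix by self-attention matrices

### 3.1 The main result

Let $L=4^m$. Write positions as $i=(x',x'')$ and $j=(y',y'')$, with all four blocks in $\{0,1\}^m$. Put

$$
\chi'_{ij}=(-1)^{\langle x',y'\rangle},\qquad
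\chi''_{ij}=(-1)^{\langle x'',y''\rangle},\qquad
S=1+\frac{\chi'+\chi''}{2},\qquad
A_{ij}=\frac{S_{ij}}{\sum_{j'}S_{ij'}}.
\tag{1}
$$

Thus $S_{ij}\in\{0,1,2\}$ counts how many of the two inner products are even. Uniform attention is at distance $1/4+o(1)$ from $A$.

**Theorem 1.** *There is $c>0$, and for every $0<\epsilon<1/4$ there are $c_\epsilon,C_\epsilon>0$, such that the following hold for all positive integers $m,h,d$.*

1. *If an $(h,d)$-mixture $M$ has $\mathrm{TV}(A,M)\le 1/4-\epsilon$, then*
$$h\,\log(2h)\,\log(2d)\ \ge\ c_\epsilon\sqrt m .$$
2. *Let $M_{ij}=f_i(B_{ij})$, where $\operatorname{rank}B\le d$ and each $f_i$ is nondecreasing. If $\mathrm{ORD}(A,M)\le1/5$, then*
$$\log(2d)\ \ge\ c\sqrt m .$$
3. *If $\log d\ge C_\epsilon\lceil\sqrt m/h\rceil\log(2m)$, then some $(h,d)$-mixture $M$ has $\mathrm{TV}(A,M)\le\epsilon$. For $h=1$, it also has $\mathrm{ORD}(A,M)\le\epsilon$.*

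Informally, a head of size polylogarithmic in $L$ does **no better than uniform attention**, whatever its input. Part 2 applies to every self-attention matrix. It shows that the head cannot even **rank** the keys, so a different monotone normalization does not help. Part 3 shows that both lower bounds have the right exponent.

### 3.2 Proof of Theorem 1: quotients of low-rank matrices and the intuition behind the proof

A polynomial in the logits has controlled rank, but a few huge logits can dominate it. A rational function such as $1/(1+B^2)$ stays bounded, but can have full rank. We therefore work with quotients directly.

For a real matrix $R$, let $r\ge1$ be the least integer such that $R=P/Q$, where $P,Q$ are real matrices of rank at most $r$ and $Q$ has no zero entry. Define

$$\rho(R)=\log(2r).$$

Passing to a submatrix does not increase $\rho$. For scalars $\alpha,\beta$ and a rational function $\psi$ of degree $D\ge1$ with no pole at an entry of $R$,

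$$
\rho(\alpha R+\beta R')\le\rho(R)+\rho(R'),\qquad \rho(\psi(R))\le 2D\rho(R).
\tag{2}
$$

Indeed, clearing denominators gives ranks at most $2rr'$ in the first case and $(D+1)r^D$ in the second.

Let $H_m(x,y)=(-1)^{\langle x,y\rangle}$, for $x,y\in\{0,1\}^m$, be the Walsh–Hadamard matrix. Our main technical result is the following.

**Theorem 2.** *There is an absolute constant $C$ such that every real $2^m\times2^m$ matrix $R$ satisfies*

$$
\big(\mathbb E[H_mR]\big)^2\ \le\ C\,\frac{\rho(R)}{\sqrt m}\ \mathbb E[R^2].
$$

The proof is in Appendix A. We use the theorem in the following form. Suppose that positions consist of $b$ blocks of $m$ bits, and let $\chi^{(a)}$ be $H_m$ applied to the $a$-th blocks of $i$ and $j$. A *character* is the product of a nonempty subset of $\chi^{(1)},\dots,\chi^{(b)}$. In (1) we have $b=2$.

**Lemma 1.** *Every character $\chi$ and every real matrix $R$ satisfy*

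$$|\mathbb E[\chi R]|\le \big(C\rho(R)/\sqrt m\big)^{1/2}\max_{i,j}|R_{ij}|.$$

*Proof.* Choose a block that occurs in $\chi$, and fix all other blocks of $i$ and $j$. On the resulting submatrix, $\chi=\pm H_m$. Apply Theorem 2 and average over the fixed blocks. ∎

It remains to turn a good approximation of $A$ into a bounded quotient that correlates with a character.

### 3.3 Proof of Theorem 1: total variation

The exponential has no uniform rational approximation on the real line. However, softmax normalization forces large weights to be rare, so an approximation on a half-line is enough.

**Lemma 2.** *Let $0<\epsilon\le1\le\gamma$. Let $p=\sum_{a=1}^h\exp(B_a)$, where $\operatorname{rank}B_a\le d+1$ and $\mathbb Ep\le1$. If $|\mathbb E[\chi\min(p,\gamma)]|\ge\epsilon$ for some character $\chi$, then*

$$h\log(2h)\log(2d)=\Omega_{\epsilon,\gamma}(\sqrt m).$$

*Proof.* We use the classical approximation of $e^{-u}$ by the reciprocal of a Taylor polynomial [10]. For even $k\ge2$, let $E_k(u)=\sum_{s\le k}u^s/s!$. This polynomial is positive on $\mathbb R$, because at its minimum $E_{k-1}(u)=0$ and hence $E_k(u)=u^k/k!>0$. We claim that

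$$
0\le 1/E_k(u)-e^{-u}\le 2e^{-k/6}\qquad(u\ge0).
\tag{3}
$$

For $u\le k/6$, the Taylor remainder is at most $e^uu^{k+1}/(k+1)!\le e^u2^{-k-1}$. Hence $1/E_k(u)\le e^{-u}(1+2^{-k})$. For $u>k/6$, monotonicity gives $1/E_k(u)\le1/E_k(k/6)\le2e^{-k/6}$. This proves (3).

Set $T=8\gamma/\epsilon$ and choose an even $k=O_{\epsilon,\gamma}(\log 2h)$ with $2The^{-k/6}\le\epsilon/8$. Define the positive matrix

$$\hat p=T\sum_{a=1}^h\frac1{E_k(\ln T-B_a)}.$$

Wherever $p\le T$, all arguments of $E_k$ are nonnegative, so (3) gives $|\hat p-p|\le\epsilon/8$. Markov's inequality gives $\Pr[p>T]\le\epsilon/(8\gamma)$. Therefore

$$\mathbb E\,|\min(\hat p,\gamma)-\min(p,\gamma)|\le\epsilon/4 .$$

By the Weierstrass theorem in the variable $v/(1+v)$, some rational function $\psi$, depending only on $\epsilon$ and $\gamma$, satisfies $|\psi(v)-\min(v,\gamma)|\le\epsilon/4$ for all $v\ge0$. The matrix $R=\psi(\hat p)$ then has $|R|\le\gamma+1$ and $|\mathbb E[\chi R]|\ge\epsilon/2$. By (2), $\rho(R)=O_{\epsilon,\gamma}(hk\log 2d)$. Lemma 1 finishes the proof. ∎

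*Proof of part 1.* Let $p=LM$. Mixture weights and softmax denominators add a constant to each row of logits. Thus $p$ has the form required by Lemma 2.

Every row of $S$ sums to at least $L$, so $LA\le S$. Put $\bar p=\min(p,2)$. A minimum is at most any convex combination, so

$$
\min(S,p)=\min(S,\bar p)\le\frac S2\,\bar p+\Big(1-\frac S2\Big)S .
$$

The last term has mean $\frac12\Pr[S=1]\le\frac14$. Since $\mathbb E\bar p\le1$, we obtain

$$
1-\mathrm{TV}(A,M)\le\mathbb E\min(S,p)\le\frac34+\frac14\,\mathbb E[(\chi'+\chi'')\bar p].
$$

If $\mathrm{TV}(A,M)\le1/4-\epsilon$, then $\mathbb E[\chi\bar p]\ge2\epsilon$ for $\chi=\chi'$ or $\chi=\chi''$. Apply Lemma 2 with $\gamma=2$. ∎

### 3.4 Proof of Theorem 1: the order of the keys

Here the logits may separate the levels of $S$ by arbitrarily small gaps. The useful fact is that three levels give two thresholds, which fix both a location and a scale in each row.

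*Proof of part 2.* Discard at most a fifth of the entries, as in the definition of $\mathrm{ORD}$. Since $f_i$ is nondecreasing, the remaining entries of $B$ are also correctly ordered. Hence an increasing affine map of each row turns $B$ into a matrix $U$, of rank at most $d+1$, whose remaining entries satisfy

$$
U\le-1\ \text{ if }S=0,\qquad |U|\le1\ \text{ if }S=1,\qquad U\ge1\ \text{ if }S=2 .
$$

Map the real line to the unit circle, and define a test matrix:

$$
R_1=\frac{1-U^2}{1+U^2},\qquad R_2=\frac{2U}{1+U^2},\qquad
\Phi=-\chi'\chi''R_1+\frac{\chi'+\chi''}{2}R_2 .
$$

Since $R_1^2+R_2^2=1$, there are three cases.

- On a remaining entry with $S=1$, we have $\Phi=R_1\ge0$.
- On a remaining entry with $S\ne1$, we have $\Phi=|R_1|+|R_2|\ge1$.
- On a discarded entry, we have $\Phi\ge-\sqrt2$.

As $\Pr[S\neq1]\ge1/2$, it follows that

$$\mathbb E\Phi\ge\frac12-\frac{1+\sqrt2}{5}>\frac1{60}.$$

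By (2), both $\rho(R_1)$ and $\rho(R_2)$ are at most $4\log(2d+2)$. Lemma 1 therefore gives

$$\mathbb E\Phi\le2\big(4C\log(2d+2)/\sqrt m\big)^{1/2}.$$

Comparing the two bounds proves part 2. ∎

### 3.5 Proof of Theorem 1: construction of the matching heads

We interpolate on the typical values of the inner product, an idea of Alman and Williams [11].

*Proof of part 3.* Let $s'=\langle x',y'\rangle$ and $s''=\langle x'',y''\rangle$, computed over the integers. A polynomial of degree $D$ in $s',s''$ defines a matrix of rank at most $(2m+1)^D$.

Let $I$ be the set of integers within $\sqrt{m/\epsilon}$ of $m/4$, and let $I_0$ be its even elements. By Chebyshev's inequality, each of $s',s''$ lies outside $I$ with probability at most $3\epsilon/16$. For a finite set $J$, write $\phi_J(s)=\prod_{k\in J}(s-k)^2$.

Suppose that $0\le\tilde S\le S$. Let $\tilde A$ be the row normalization of $\tilde S$, with any distribution in place of a zero row. Then $\tilde A_{ij}\ge\tilde S_{ij}/\sum_{j'}S_{ij'}$, and so

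$$\mathrm{TV}(A,\tilde A)\le\mathbb E[S-\tilde S].\tag{4}$$

*One head.* Let $\tilde S=S\cdot\mathbf 1[s',s''\in I]$, so that $\mathbb E[S-\tilde S]\le3\epsilon/4$. Let $g$ be a polynomial of degree less than $|I|$ that equals $1$ on $I_0$ and $0$ on $I\setminus I_0$. Use the logits

$$
B=(\ln2)\,g(s')g(s'')-\Lambda\big(\phi_{I_0}(s')\phi_{I_0}(s'')+\phi_I(s')+\phi_I(s'')\big).
$$

The coefficient of $-\Lambda$ is nonnegative and vanishes exactly where $\tilde S>0$. On those entries $B=\ln S$. By (4), a large enough $\Lambda$ gives $\mathrm{TV}\le\epsilon$. All entries with $s',s''\in I$ are correctly ordered, so $\mathrm{ORD}\le\epsilon$. The degree is $O_\epsilon(\sqrt m)$.

*Several heads.* Let $\tilde S=\mathbf 1[s'\in I_0]+\mathbf 1[s''\in I_0]$, so that $\mathbb E[S-\tilde S]\le3\epsilon/8$. Split $I_0$ as evenly as possible into $\lfloor h/2\rfloor$ parts. For each part $J$, use two heads with logits $-\Lambda\phi_J(s')$ and $-\Lambda\phi_J(s'')$.

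As $\Lambda\to\infty$, each row of such a head becomes uniform on the zeros of its logits, if there are any. Let the mixture weights tend to values proportional to these numbers of zeros, and let the weight of any unused head tend to zero. The mixture then tends to $\tilde A$ on every nonzero row of $\tilde S$, and (4) applies. The degree is $O_\epsilon(\lceil\sqrt m/h\rceil)$. This completes the proof of Theorem 1. ∎

### 3.6 The case of causal self-attention

In causal self-attention, row $i$ is supported and normalized on the keys $j\le i$. On a sequence of length $2L$, place $A$ in the lower-left $L\times L$ block of the target.

**Corollary 1.** *Parts 1 and 2 of Theorem 1 hold when $M$ is the lower-left block of a causal mixture or of a causal self-attention matrix, respectively.*

*Proof.* The mask removes no entry of this block. The block has row sums at most one, and each head is still the exponential of a matrix of rank at most $d+1$. Within a row, a head is still increasing in its logits. These are the only properties used in Sections 3.3 and 3.4. ∎

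## 4 Consequences

The hard target is close to the output of a small model. This gives an exponential separation between one head and several heads.

**Corollary 2.** *There is a mixture $M^*$ of $h^*=\Theta(\sqrt m)$ heads, each of hidden size $O((h^*)^4)$, such that every single head $M$ with $\mathrm{TV}(M^*,M)\le1/5$ has $d=2^{\Omega(h^*)}$.*

*Proof.* In Section 3.5, take $\epsilon=1/40$ and split $I_0$ into singletons. The logits have degree two. The triangle inequality gives $\mathrm{TV}(A,M)\le1/4-1/40$, so part 1 applies. ∎

Weller et al. [3] studied the limits of single-vector retrieval and left open the setting in which mistakes are allowed. We obtain a separation in that setting. A late-interaction model [12] assigns vectors $q_a$ to a query and $k_c$ to a document, and uses the score $\sum_a\max_c\langle q_a,k_c\rangle$.

**Corollary 3.** *The scores $S$ are computed exactly by a late-interaction model with two vectors per query, $O(\log L)$ vectors per document and dimension $O(\log^2L)$. A single-vector model needs dimension $2^{\Omega(\sqrt{\log L})}$ to reach order error $1/5$.*

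*Proof.* We have $\mathbf 1[s'\text{ even}]=\max_k\big(1-(s'-k)^2\big)$, where $k$ ranges over the even integers in $[0,m]$. Each term is an inner product of the vector of monomials of degree at most two in $x'$ with a vector determined by $(y',k)$. Treat $s''$ likewise in an orthogonal block of coordinates. The cross terms are zero and do not change the maxima. The lower bound is part 2. ∎

The constant $1/4$ is specific to (1). Other targets force an error close to one.

**Corollary 4.** *Let $L=2^{bm}$, and let $A^{(b)}$ be the row normalization of $S^{(b)}=\prod_{a=1}^b(1+\chi^{(a)})$. If an $(h,d)$-mixture $M$ has $\mathrm{TV}(A^{(b)},M)\le1-2^{-b}-\epsilon$ with $\epsilon>0$, then $h\log(2h)\log(2d)=\Omega_{b,\epsilon}(\sqrt m)$.*

*Proof.* The entries of $S^{(b)}$ lie in $\{0,2^b\}$, and its row sums are at least $L$. With $\bar p=\min(LM,2^b)$,

$$
1-\mathrm{TV}(A^{(b)},M)\le 2^{-b}\,\mathbb E[S^{(b)}\bar p]\le2^{-b}+\max_\chi|\mathbb E[\chi\bar p]| .
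$$

Apply Lemma 2 with $\gamma=2^b$. ∎

## 5 Related work

**Expressive power of attention.** Bhojanapalli et al. [13] identified the low-rank bottleneck in the exact representation of attention matrices. Sparse targets were treated in [4], and later by Sanford, Hsu and Telgarsky [6]. Amsel, Yehudai and Bruna [14] gave a task on random inputs for which many low-rank heads cannot replace one large head. Corollary 2 is a separation in the other direction, for attention matrices with freely chosen inputs. Mixtures of softmaxes [2] and learned monotone nonlinearities [15] were both proposed as remedies for the softmax bottleneck. On our target, the first gives an exponential saving, while the second remains subject to part 2 of Theorem 1.

**Sign-rank and matrix rigidity.** Forster [7] proved that a matrix with all the signs of $H_m$ has rank at least $2^{m/2}$. Alman and Williams [11] showed that rank $2^{\tilde O(\sqrt m)}$ suffices when a constant fraction of the entries may change. For a related notion of approximate sign-rank, Bindua et al. [16] proved an $\Omega(m)$ lower bound. Cao, Qi and Wang, and Kominers and Thaler [9], used OpenAI's work on tensors placed in the plane to prove strong rigidity bounds for $H_m$.

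The closest work is that of Wunderlich [8]. He proved that an integer matrix with no zero entry, rank $r$ and entries bounded by $U$ can agree in sign with $H_m$ on two thirds of the entries only if $\log(2+r)\log(2+U)=\Omega(\sqrt m)$. His proof first approximates the sign by a rational function of degree $O(\log 2U)$, so Theorem 2 implies his bound.

Appendix A takes several steps from [8]: the tensor power, the cap on multiplicities with its inclusion–exclusion expansion, the planar networks, and the reduction to a swap. He credits parts of these to [9] and to OpenAI. His treatment of denominators is 2-adic and uses bounded integer entries. We replace it by an exact polynomial identity, Lemma 3, which is insensitive to the size of the entries. That step, the resulting Theorem 2, and the reductions in Sections 3.3 and 3.4 are the contributions of this paper.

## 6 Limitations and negative societal impacts

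The lower bounds depend on Theorem 3 below, which comes from a recent preprint and is not reproved here. Our constants are extremely poor, so the results are asymptotic and make no numerical prediction about current models. They concern attention matrices and their mixtures, rather than the function computed by an entire Transformer.

The order argument needs three levels. With two levels and unrestricted logits, the problem is the sign-rank question asked in [8], which we do not resolve.

This work is theoretical, and we see no direct negative societal impact.

## 7 Conclusion

Logarithmic hidden size suffices for sparse attention, but fails for a simple dense pattern even when a constant average error and arbitrary real logits are allowed. For this pattern, one head needs $d=2^{\tilde\Theta(\sqrt{\log L})}$, whether it must approximate the weights or only their order. In total variation, $h$ heads divide the exponent by about $h$, until the hidden size becomes polylogarithmic.

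## Appendix A. Correlation bounds for quotients and proof of Theorem 2

We state the geometric input, prove an identity for reciprocals, and use both to rule out very accurate approximations of $H_m$. Theorem 2 then follows by averaging.

### A.1 Tensors placed in the plane

A *placed tensor* is a finite-dimensional complex tensor whose legs are assigned to points of the Euclidean plane. Legs at the same point are grouped together. A *wire* with $D$ labels between two points is the tensor $\sum_{a=1}^De_a\otimes e_a$, with one leg at each point.

Fix $0<w\le1$. We place an operator on $\mathbb C^{2^\ell}\otimes\mathbb C^{2^\ell}$ on a rectangle of width $w$, with its two inputs at the upper corners and its two outputs at the lower corners. The first factor is on the left. The swap $Y_\ell:(x,y)\mapsto(y,x)$ then consists of two diagonal wires.

We use the following result of OpenAI [17], in the form stated in [8, Section 3]. Item 4 is Lemma 3.1 of [8] with its divisible error term set to zero.

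**Theorem 3 ([17, 8]).** *There is a cost $\mathcal P$ on placed tensors, with $\mathcal P(0)=-\infty$, that has the following properties.*

1. *A wire with $D$ labels costs its length times $\log D$. The cost of a tensor product is at most the sum of the costs.*
2. *Linear maps at individual points, including contractions of legs at one point, do not increase the cost. Nonzero scalar factors and one-dimensional legs do not change it.*
3. *If $T_1,\dots,T_a$ have the same format and their points have a convex hull of semiperimeter $\Delta>0$, then $\mathcal P(\sum_iT_i)\le\max_i\mathcal P(T_i)+\Delta\log a$.*
4. *On a rectangle of height $3$, every operator $G$ with entries in $2^{-6\ell}\mathbb Z$ and $\|G-Y_\ell\|_F\le\|Y_\ell\|_F/64$ satisfies*
$$\mathcal P(G)\ge2\ell\sqrt{9+w^2}-32.\tag{5}$$

Inequality (5) also holds for every rational $G$ with $\|G-Y_\ell\|_F<\|Y_\ell\|_F/64$. To see this, choose a positive integer $D$ with $DG$ integral, and a dyadic number $\sigma$ with $\sigma D$ sufficiently close to $1$. For large $\ell'$, item 4 applies to $\sigma DG\otimes Y_{\ell'-\ell}$. By items 1 and 2, this tensor costs at most $\mathcal P(G)+2(\ell'-\ell)\sqrt{9+w^2}$. Subtracting the last term gives (5).

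### A.2 A reciprocal is a polynomial on balanced words

Call a pair $(x,y)\in\{0,1\}^m\times\{0,1\}^m$ a *letter*. A word $z=(z_1,\dots,z_t)$ indexes an entry of a $2^\ell\times2^\ell$ matrix, where $\ell=mt$. Its row consists of the $x$-parts and its column consists of the $y$-parts. Thus $H_\ell(z)=\prod_iH_m(z_i)$.

Let $K\ge2$ be an integer, let $t$ be a multiple of $4^m$, and put $q=Kt/4^m$. A letter is *heavy* in $z$ if it occurs more than $q$ times. A word is *balanced* if it has no heavy letter.

**Lemma 3.** *Let $R=P/Q$, where $P,Q$ are rational $2^m\times2^m$ matrices of rank at most $r$ and $Q$ has no zero entry. There is a rational matrix $V$ of rank at most $(2r)^{Kt}$ such that $V(z)=\prod_iR(z_i)$ for every balanced word $z$.*

*Proof.* We use the generating functions of the elementary and complete symmetric polynomials. Taking a product over all letters $a$, write

$$\prod_a(1+\tau Q(a))^q=\sum_{k=0}^{Kt}c_k\tau^k .$$

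Here $c_{Kt}=\prod_aQ(a)^q\ne0$. If $z$ is balanced, then $\prod_i(1+\tau Q(z_i))$ divides this polynomial. The quotient has degree $Kt-t$ and leading coefficient $c_{Kt}/\prod_iQ(z_i)$.

We can compute the same coefficient by expanding each $(1+\tau Q(z_i))^{-1}$ as a formal power series. Writing $|\nu|=\sum_i\nu_i$, we obtain

$$
\prod_{i=1}^t\frac1{Q(z_i)}
=\frac1{c_{Kt}}\sum_{\substack{\nu\in\mathbb Z_{\ge0}^t\\|\nu|\le Kt-t}}(-1)^{|\nu|}\,c_{Kt-t-|\nu|}\prod_{i=1}^tQ(z_i)^{\nu_i}.
$$

For every word $z$, define $V(z)$ as the right-hand side multiplied by $\prod_iP(z_i)$. There are $\binom{Kt}{t}\le2^{Kt}$ terms, each of rank at most $r^{t+|\nu|}\le r^{Kt}$. ∎

### A.3 No simple quotient approximates the Walsh–Hadamard matrix

Fix $K=2^{100000}$, $\eta=K^{-2}$ and $\lambda=1/200$. Then $K^{-\lambda}=\eta^{\lambda/2}=2^{-500}$.

**Lemma 4.** *If $\Pr[|R-H_m|>\eta]\le\eta$, then $\rho(R)\ge\sqrt m/(40K)$.*

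*Proof.* Suppose that $\rho(R)<\sqrt m/(40K)$. Since $\rho(R)\ge1$, the width $w=10/\sqrt m$ is at most one.

**Step 1: normalization.** Call a letter *bad* if $|R-H_m|>\eta$ there, and *good* otherwise. Replace $R$ by $2R/(1+R^2)$. The new matrix is bounded by $1$ and is within $\eta^2$ of $H_m$ on good letters. By (2), it has the form $P/Q$ with ranks at most $r$, where

$$\log(2r)\le\sqrt m/(10K).\tag{6}$$

Slightly perturb the factors in rank-$r$ factorizations of $P$ and $Q$. We may then assume that all entries of $P,Q$ are nonzero rationals, that $|R|\le2$ everywhere, and that $|R-H_m|\le\eta$ on good letters.

We keep $m$ and $R$ fixed, and let $t\to\infty$ through multiples of $4^m$. Let $V$ be the matrix of Lemma 3. Note that $\ell w^2=100t$.

**Step 2: exceptional words.** Let $\mathcal E$ be the set of words in which heavy letters occupy more than $\lambda t$ positions, or bad letters occupy more than $\lambda t/2$ positions.

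The heavy letters of any word form at most a $1/K$ fraction of the alphabet. A union bound over sets of letters and sets of positions gives

$$
\Pr[\mathcal E]\le2^{4^m}2^tK^{-\lambda t}+2^t\eta^{\lambda t/2}\le2^{-400t}.
\tag{7}
$$

**Step 3: an approximation of $H_\ell$.** For $I\subseteq[t]$, let $f_I(z)$ be the indicator that no letter occurs more than $q$ times among the positions in $I$. Put

$$g_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}f_{I'}.$$

By Möbius inversion, the indicator of balanced words is $F=\sum_Ig_I$.

Suppose $I$ contains a position whose letter is not heavy in $z$. Adding or removing that position never changes $f_{I'}(z)$, so $g_I(z)=0$. Outside $\mathcal E$, the function $F$ therefore equals

$$F_0=\sum_{|I|\le\lambda t}g_I .$$

To correct the approximation error of $R$, define

$$J(z)=\sum_{|I|\le\lambda t}\ \prod_{i\in I}\Big(\frac{H_m(z_i)}{R(z_i)}-1\Big).$$

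Expanding $H_m=R+(H_m-R)$ in each position gives

$$
H_\ell(z)-J(z)\prod_iR(z_i)=\sum_{|I|>\lambda t}\ \prod_{i\in I}(H_m-R)(z_i)\prod_{i\notin I}R(z_i).
$$

Outside $\mathcal E$, every set $I$ in this sum contains more than $\lambda t/2$ positions with good letters. Each factor has absolute value at most $3$. The sum is therefore at most $6^t\eta^{\lambda t/2}\le2^{-t}$ in absolute value.

Define the rational matrix $Z$ to be $FJV$ outside $\mathcal E$ and zero on $\mathcal E$. By Lemma 3, $|Z-H_\ell|\le2^{-t}$ on balanced words outside $\mathcal E$, and $Z=0$ on all other words. By the law of large numbers, a random word is balanced with probability tending to one. Together with (7), this gives

$$|Z|\le2,\qquad\mathbb E[(Z-H_\ell)^2]\to0 .\tag{8}$$

Outside $\mathcal E$ we also have $Z=F_0JV$. Expand $F_0J$ and group its terms by the union of their two sets of positions. This gives

$$
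Z=\sum_{|I|\le t/100}\Gamma_IV+Z_{\mathcal E},
\tag{9}
$$

where $\Gamma_I$ depends only on the letters in positions $I$, and $Z_{\mathcal E}$ is supported on $\mathcal E$.

**Step 4: the cost of $Z$.** For a $2^\ell\times2^\ell$ matrix $T$, let $\mathsf D(T)$ be the diagonal operator that multiplies the basis vector $(x,y)$ by $T_{xy}$. Place it on a rectangle of height $1$ and width $w$. We bound the terms of (9) using the networks of [8, Lemma 5.2].

For $\mathsf D(\Gamma_IV)$, write $V(x,y)=\sum_au_a(x)v_a(y)$ with at most $(2r)^{Kt}$ terms. Use the following wires.

- Two vertical wires carry the blocks of $x$ and $y$ outside $I$.
- Four wires from the corners to the center carry the blocks in $I$. The center enforces equality of each input with its output and multiplies by $\Gamma_I$.
- A horizontal wire gives the index $a$ to both upper corners, which multiply by $u_a(x)$ and $v_a(y)$.

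By items 1 and 2 of Theorem 3, the cost is at most

$$
2m(t-|I|)+2m|I|\sqrt{1+w^2}+wKt\log(2r)\le2\ell+100|I|+t\le2\ell+2t .
$$

Here we used (6) and $\sqrt{1+w^2}\le1+w^2/2$.

For $\mathsf D(Z_{\mathcal E})$, use a centered vertical wire of length $1/2$ whose labels are the words in $\mathcal E$. Each endpoint sends the two parts of the word to the two nearest corners. One endpoint multiplies by the corresponding entry of $Z_{\mathcal E}$. By (7), the cost is at most

$$
\tfrac12(2\ell-400t)+4\ell\sqrt{\tfrac1{16}+\tfrac{w^2}4}\le2\ell-200t+2\ell w^2=2\ell .
$$

The sum (9) has at most $2^t$ terms. After the auxiliary points are contracted, they all lie on four corners with semiperimeter $1+w\le2$. Item 3 gives

$$\mathcal P(\mathsf D(Z))\le2\ell+4t.\tag{10}$$

**Step 5: a swap that is too cheap.** In this step, products denote composition of operators. Let $\mathsf F=2^{-\ell/2}H_\ell$, which is orthogonal, and put

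$$
G_1(T)=(\mathrm{Id}\otimes\mathsf F)\,\mathsf D(T)\,(\mathrm{Id}\otimes\mathsf F),\qquad
G_2(T)=(\mathsf F\otimes\mathrm{Id})\,\mathsf D(T)\,(\mathsf F\otimes\mathrm{Id}).
$$

By orthogonality of characters, $G_1(H_\ell)$ maps $(x,y)$ to $(x,x\oplus y)$, and $G_2(H_\ell)$ maps it to $(x\oplus y,y)$. Hence $G_1(H_\ell)G_2(H_\ell)G_1(H_\ell)=Y_\ell$.

Let $G=G_1(Z)G_2(Z)G_1(Z)$. Its entries are rational, and each of its three factors has operator norm at most $2$. Replacing the factors one at a time and using (8), we get

$$
\frac{\|G-Y_\ell\|_F}{\|Y_\ell\|_F}\le(4+2+1)\sqrt{\mathbb E[(Z-H_\ell)^2]}\to0 .
$$

For large $t$, inequality (5) therefore gives

$$
\mathcal P(G)\ge6\ell+\frac{2\ell w^2}{\sqrt{9+w^2}+3}-32\ge6\ell+32t-32 .
$$

On the other hand, $G$ is obtained by stacking three rectangles of height one and contracting legs at their shared corners. Each copy of $\mathsf F$ acts at a single corner. By (10), $\mathcal P(G)\le6\ell+12t$. This is a contradiction for large $t$. ∎

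### A.4 Proof of Theorem 2

Let $\mu=\mathbb E[H_mR]$. We may assume $\mu\neq0$. For $u,v\in\{0,1\}^m$, define the signed translate of [11]:

$$
R^{u,v}(x,y)=(-1)^{\langle u,y\rangle+\langle x,v\rangle+\langle u,v\rangle}R(x\oplus u,y\oplus v).
$$

It is obtained by permuting rows and columns and changing their signs, so $\rho(R^{u,v})=\rho(R)$. Moreover,

$$H_m(x,y)R^{u,v}(x,y)=(H_mR)(x\oplus u,y\oplus v).$$

Thus, for a fixed entry and uniform $u,v$, the translate has mean $\mu H_m(x,y)$ and second moment $\mathbb E[R^2]$.

Take $k=\lceil\mathbb E[R^2]/(\eta^3\mu^2)\rceil$ independent translates, and let $\bar R$ be their sum divided by $k\mu$. The expected value of $\mathbb E[(\bar R-H_m)^2]$ is at most $\eta^3$. Fix translates that attain this bound. Markov's inequality gives $\Pr[|\bar R-H_m|>\eta]\le\eta$. By Lemma 4, inequality (2), and $\mu^2\le\mathbb E[R^2]$,

$$
\frac{\sqrt m}{40K}\le\rho(\bar R)\le k\,\rho(R)\le\frac{2\,\mathbb E[R^2]}{\eta^3\mu^2}\,\rho(R).
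$$

This proves Theorem 2 with $C=80K\eta^{-3}$. ∎

The theorem is sharp up to a factor $O(\log 2m)$. For $1\le k\le\sqrt m$, let $I$ consist of the $k$ even integers nearest to $m/4$, and put $R=1/(1+\Lambda\phi_I(\langle x,y\rangle))$. Then $\rho(R)=O(k\log2m)$. As $\Lambda\to\infty$, the ratio $(\mathbb E[H_mR])^2/\mathbb E[R^2]$ tends to $\Pr[\langle x,y\rangle\in I]=\Omega(k/\sqrt m)$.
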